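\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,mathrsfs}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\VDM}{VDM}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\BB}{\mathscr B}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{setass}{Set of Assumptions}
\newtheorem{problem}{Problem}

\title[Optimal Designs on Point Clouds]{Optimal Experimental Designs on Point Clouds and a Constrained Monge--Amp\`ere Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the large degree limit of D-optimal designs for polynomial regression on finite subsets of $\R^d$ whose size is proportional to the number of parameters. The limit is the Monge--Amp\`ere measure of the unique solution of a free boundary problem, and this solution is the exponential growth rate of the prediction variance. This extends Rakhmanov's constrained equilibrium theory to several variables. The result holds for random clouds, and for every well separated deterministic cloud after a random perturbation of size $e^{-o(n)}$, where $n$ is the degree. For $d\geq2$ this size is sharp. We also find the limit of the whole trajectory of the log-determinant gradient flow.
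\end{abstract}

\keywords{optimal design, constrained equilibrium measure, Vandermonde determinant, Monge--Amp\`ere equation, gradient flow}

\maketitle

\section{Introduction}

\subsection{Optimal designs on finite sets and equilibrium measures}
Let $\mathcal P_n$ be the space of polynomials of total degree at most $n$ in $d$ variables, and let $N=\binom{n+d}{d}$ be its dimension. We write $e(z)$ for the column vector of the $N$ monomials, and $\VDM(z_1,\dots,z_N):=\det[e(z_1),\dots,e(z_N)]$. Given $X=\{x_1,\dots,x_M\}\subset\R^d$ and weights $w_i\geq0$, the \emph{information matrix} and the \emph{Bergman function} are
$$G(w):=\sum_{i=1}^M w_i\,e(x_i)e(x_i)^t,\qquad B(z;w):=e(z)^*G(w)^{-1}e(z).$$
A \emph{design} is a vector of weights of mass $1$, which we identify with the measure $\sum_iw_i\delta_{x_i}$. Up to a constant factor, $B(x;w)$ is the variance of the least squares prediction at $x$. A design $w^*$ is \emph{D-optimal} if it maximizes $\det G$. By the theorem of Kiefer and Wolfowitz \cite{KW60},
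\begin{equation}\label{KW}
B(x_i;w^*)\leq N\ \text{ for all }i,\qquad\text{with equality if }w_i^*>0.
\end{equation}

Piazzon \cite{Pi22} computes D-optimal designs as long time limits of $w=(z_1^2,\dots,z_M^2)$ along the \emph{log-determinant gradient flow}
\begin{equation}\label{flow}
\dot z=-\nabla F(z),\qquad F(z):=-\frac1N\log\det G(z_1^2,\dots,z_M^2)+\|z\|_2^2 .
\end{equation}
His design spaces are grids, meshes and random clouds, which stand in for a continuous region $K$. We ask what the resulting designs look like when the degree is large, and how well they predict on $K$.

If all the points of a compact non-pluripolar set $K$ may be used, the answer is known. Bloom, Bos, Levenberg and Waldron \cite{BBLW10}, building on \cite{BB10}, proved that optimal designs converge to the pluripotential equilibrium measure $\mu_K$; see also \cite{BBW11}. On a finite set there is an obstruction. One always has $w_iB(x_i;w)\leq1$, so \eqref{KW} gives $w_i^*\leq1/N$. Thus, if $M/N\to c$ and
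\begin{equation}\label{sigman}
\sigma_n:=\frac1N\sum_{i=1}^M\delta_{x_i}\longrightarrow\sigma ,
\end{equation}
then every limit of optimal designs is bounded above by $\sigma$.

In one variable such constraints are the subject of the theory of Rakhmanov \cite{Ra96} and of Dragnev and Saff \cite{DS97}. There, discrete extremal problems are governed by the measure of least logarithmic energy below $\sigma$. The proofs use the factorization of polynomials and of $\VDM$ into linear factors, which makes a separation condition on the points sufficient.

For $d\geq2$ there is no factorization, and well separated points can lie on a hypersurface of degree $n$. For lattice points, deciding when they do leads to Seshadri constants \cite{Gun21}. The closest results are of two kinds. Necessary density conditions for stable sampling are proved in \cite{BO18}, and stable sampling at the critical density is studied in \cite{Hu26}. The largest Vandermonde determinant of arrays with a given limit distribution is expressed by a pluripotential energy in \cite{BL12}, and its mean logarithm for independent identically distributed points is treated in Berman's work on the mean energy \cite{Be18,Be19}. To our knowledge, no multivariate form of the constrained theory is available.

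\subsection{Our contribution}
Let $\sigma$ have a bounded density, compact support and mass $c>1$. No convexity or regularity of the support is required. We show that the limit is described by the unique plurisubharmonic function $u_\sigma$ of logarithmic growth on $\C^d$ such that
\begin{equation}\label{FB}
u_\sigma\geq0,\qquad (dd^cu_\sigma)^d\leq\sigma,\qquad (dd^cu_\sigma)^d=\sigma\ \text{ on }\{u_\sigma>0\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that in probability
$$w^*\longrightarrow\mu_\sigma:=(dd^cu_\sigma)^d,\qquad \frac1{2n}\log B(\cdot\,;w^*)\longrightarrow u_\sigma\ \text{ in }L^1_{loc}(\R^d).$$
Moreover, the flow \eqref{flow} started at the uniform design converges, uniformly in time, to $e^{-4t}\sigma/c+(1-e^{-4t})\mu_\sigma$.

This holds for clouds of independent random points. It also holds for \emph{every} deterministic cloud satisfying \eqref{sigman} whose points are separated at the scale $1/n$, once they are moved at random by an amount that can be as small as $e^{-o(n)}$. So the algebraic obstructions which distinguish $d\geq2$ from $d=1$ matter only at exponentially small scales.

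At those scales they do change the answer. By Theorem \ref{thm:grid}, for every $a>0$ the conclusion fails for a factorial grid perturbed by $e^{-an}$. It also follows that a subexponential perturbation of such a grid multiplies the optimal value of $(\det G)^{1/N}$ by an exponentially large factor.

The proof has three steps. In Section \ref{sec:eq} we solve \eqref{FB} and prove that it is equivalent to two variational problems. In Section \ref{sec:vdm} we compute the Vandermonde determinant of a perturbed array (Theorem \ref{thm:vdm}). This is the central step. It combines Gurvits' inequality for mixed discriminants with a bound for the Riesz mass of a plurisubharmonic function near $\R^d$. In Section \ref{sec:main} we deduce the limit of the designs, and we reach the Bergman function by adding and removing a small proportion of the points. Section \ref{sec:grid} treats factorial grids.

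\section{Constrained equilibrium problems}\label{sec:eq}

\subsection{Tools from pluripotential theory}
We refer to \cite{Kl91,GZ17} for background. Let $u_T(z):=\max_j\log^+|z_j|$. The class $\LL$ consists of the plurisubharmonic functions $v\not\equiv-\infty$ on $\C^d$ for which $v-u_T$ is bounded above, with the topology of $L^1_{loc}(\C^d)$. The class $\LL^+$ consists of those for which $v-u_T$ is bounded. We normalize $dd^c$ so that $\MA(v):=(dd^cv)^d$ is a probability measure for $v\in\LL^+$. The \emph{Monge--Amp\`ere energy} is
$$\En(v):=\frac1{d+1}\sum_{j=0}^d\int(v-u_T)\,(dd^cv)^j\wedge(dd^cu_T)^{d-j},\qquad v\in\LL^+,$$
and $\En(v):=\inf\{\En(u):v\leq u\in\LL^+\}\geq-\infty$ for $v\in\LL$. We denote by $\BB$ the set of positive measures on $\R^d$ with a bounded, compactly supported density.

In each argument the real points and measures lie in a ball $\{|x|\leq R\}$, and $D$ is the closed ball of radius $R+2d$ in $\C^d$. The set $\LL_0:=\{v\in\LL:\max_Dv=0\}$ is compact. Constants $C$ depend neither on $n$ nor on the function $v\in\LL$ under consideration. We use the following known results.

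\begin{enumerate}[(T1)]
\item The functional $\En$ is nondecreasing and upper semicontinuous on $\LL$, and $\En(v+t)=\En(v)+t$ for $t\in\R$. See \cite{BBGZ13}.

\item For each probability measure $\mu\in\BB$ there is a continuous $p_\mu\in\LL^+$ with $\MA(p_\mu)=\mu$. This is \cite{Vu18} applied to $\R\mathbb P^d\subset\C\mathbb P^d$. The functions $p_\mu+t$, $t\in\R$, are the only solutions in $\LL^+$, and they are exactly the minimizers in
$$J(\mu):=\min_{v\in\LL}\Big(\int v\,d\mu-\En(v)\Big).$$
See \cite{BBGZ13,GZ17}.

\item For $Q\in C(D)$ let $V_Q:=\sup\{v\in\LL:v\leq Q\text{ on }D\}$, which is a continuous element of $\LL^+$. By \cite{BB10},
$$\Lambda_n(Q):=\max_{z\in D^N}\Big(\frac{\log|\VDM(z)|}{nN}-\frac1N\sum_{i=1}^NQ(z_i)\Big)\longrightarrow-\En(V_Q).$$

\item If $v\in\LL$, $u\in\LL^+$ and $v\leq u$ holds $\MA(u)$-a.e., then $v\leq u$ on $\C^d$ (the domination principle \cite{BT88}).

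\item If $u,v\in\LL^+$ and $v\leq u$, then $1_{\{u=v\}}\MA(v)\leq\MA(u)$. This is Demailly's inequality for $\max\{u,v\}$, see \cite{GZ17}.
\end{enumerate}
Let $\mu\in\BB$ be a probability measure, let $Q\in C(D)$, and let $u\in\LL^+$ be continuous. Since $V_Q\leq Q$ on $D$ and $V_u\geq u$, (T3) gives
\begin{equation}\label{Lambda}
\lim_n\Lambda_n(Q)\geq J(\mu)-\int Q\,d\mu,\qquad\lim_n\Lambda_n(u)\leq-\En(u).
\end{equation}

\subsection{Spherical means centered at real points}
Let $S_rv(z)$ be the mean of $v$ over the sphere of $\C^d$ with center $z$ and radius $r$. Let $v^{(r)}$ be the convolution of $v$ with a smooth radial probability density supported in $\{r/2\leq|z|\leq r\}$. For $v\in\LL$ we have
$$v\leq S_{r/2}v\leq v^{(r)}\leq S_rv.$$
For fixed $r$, the map $v\mapsto v^{(r)}$ is continuous from $\LL$ to $C^1(D)$.

We call a positive measure $\eta$ on $\{x\in\R^d:|x|\leq R\}$ \emph{$(A,h)$-regular} if every open ball of radius $s\geq h$ has measure at most $As^d$.

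\begin{proposition}\label{prop:means}
\begin{enumerate}[i)]
\item Let $\eta$ be $(A,h)$-regular, with $0\leq h\leq1$. For $v\in\LL$ and $0<\eps\leq r\leq1$,
\begin{equation}\label{means}
\int(S_rv-S_\eps v)\,d\eta\leq CA\big(r+h\log(1/\eps)\big).
\end{equation}
If $h=0$, then $\int(S_rv-v)\,d\eta\leq CAr$.
\item For $\eta\in\BB$, the functional $v\mapsto\int v\,d\eta$ is finite and continuous on $\LL$.
\item Let $\eta_n$ be $(A,h_n)$-regular and converge weakly to $\eta$. Let $\eps_n\to0$ and $h_n\log(1/\eps_n)\to0$. Then $\eta\in\BB$, and $\int S_{\eps_n}v\,d\eta_n\to\int v\,d\eta$ uniformly in $v\in\LL_0$. If $h_n=0$, the same holds for $\int v\,d\eta_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Theta(x,s):=s^{2-2d}\Delta v(\{|z-x|<s\})$. By Lelong's theorem $\Theta$ is nondecreasing in $s$, and by Jensen's formula
$$S_rv(x)-S_\eps v(x)=c_d\int_\eps^r\Theta(x,s)\,\frac{ds}s.$$
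For $s\leq1$ let $T_s$ be the set where $|\operatorname{Re}z_j|\leq R+1$ and $|\operatorname{Im}z_j|\leq s$ for all $j$. Write $\Delta=\sum_j\Delta_j$, where $\Delta_j$ is the Laplacian in $z_j$. For almost every value of the other variables, $z_j\mapsto v(z)$ is subharmonic and at most $\log^+|z_j|+O(1)$, so its Laplacian has mass at most $2\pi$. Integrating in the other variables, we get $\Delta v(T_s)\leq Cs^{d-1}$. For $h\leq s\leq1$, Fubini's theorem gives
$$\int\Theta(x,s)\,d\eta(x)\leq s^{2-2d}\cdot As^d\cdot\Delta v(T_s)\leq CAs.$$
By monotonicity the left hand side is at most $CA(s+h)$ for all $s\leq1$. This proves \eqref{means}. When $h=0$ we let $\eps\to0$.

By i), the functional in ii) is the uniform limit, as $r\to0$, of the continuous functionals $v\mapsto\int v^{(r)}d\eta$.

In iii) we have $h_n\to0$, so $\eta$ is $(A,0)$-regular and belongs to $\BB$. By i), replacing both integrands by $v^{(r)}$ produces an error of at most $Cr+o(1)$. For fixed $r$ the family $\{v^{(r)}:v\in\LL_0\}$ is bounded in $C^1(D)$, so $\int v^{(r)}d(\eta_n-\eta)\to0$ uniformly. Now let $r\to0$.
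\end{proof}

\subsection{Equivalence of three equilibrium problems}
From now on $\sigma\in\BB$ has mass $c>1$.

\begin{problem}\label{P1}
Maximize $J(\mu)$ among the probability measures $\mu\leq\sigma$.
\end{problem}
\begin{problem}\label{P2}
Minimize $\int v\,d\sigma-\En(v)$ among the functions $v\in\LL$ with $v\geq0$.
\end{problem}
\begin{problem}\label{P3}
Find $u\in\LL^+$ with $u\geq0$, $\MA(u)\leq\sigma$ and $\int u\,d(\sigma-\MA(u))=0$.
\end{problem}

Problem \ref{P3} is \eqref{FB}. For $d=1$ one has $J(\mu)=\frac12\iint\log|x-y|\,d\mu(x)\,d\mu(y)$, and Problem \ref{P1} is Rakhmanov's problem.

\begin{theorem}[Equivalence and well-posedness]\label{thm:eq}
Problems \ref{P2} and \ref{P3} have the same unique solution $u_\sigma$, which is continuous. The measure $\mu_\sigma:=\MA(u_\sigma)$ is the unique solution of Problem \ref{P1}. Problems \ref{P1} and \ref{P2} have the same value, which we denote by $W(\sigma)$.
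\end{theorem}

\begin{proof}
For competitors $\mu$ and $v$ in the first two problems we have
\begin{equation}\label{duality}
J(\mu)\leq\int v\,d\mu-\En(v)\leq\int v\,d\sigma-\En(v).
\end{equation}
By (T2), both inequalities are equalities if and only if $v$ solves Problem \ref{P3} and $\MA(v)=\mu$.

Suppose that $u$ solves Problem \ref{P3}. Then $u$ is continuous by (T2), and by \eqref{duality} $\MA(u)$ and $u$ solve Problems \ref{P1} and \ref{P2}, with the same value. If $\mu'$ and $v'$ are any solutions of these two problems, equality holds in \eqref{duality} for the pairs $(\mu',u)$ and $(\MA(u),v')$. Hence $\mu'=\MA(u)$, and $v'-u$ is a constant whose integral against the nonzero measure $\sigma-\MA(u)$ vanishes. So only the existence of a solution of Problem \ref{P3} remains to be shown.

The set of competitors in Problem \ref{P1} is nonempty and weakly compact. On it $J$ is upper semicontinuous, since in (T2) it suffices to minimize over continuous $v\in\LL^+$. Let $\mu_0$ be a maximizer and $\mu$ any competitor. Put $\mu_s:=(1-s)\mu_0+s\mu$, and normalize $p_s:=p_{\mu_s}$ to lie in $\LL_0$. From
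$$J(\mu_s)\leq J(\mu_0)\leq J(\mu_s)+\int p_s\,d(\mu_0-\mu_s)$$
we get $\int p_s\,d(\mu-\mu_0)\leq0$ for $0<s\leq1$.

By Proposition \ref{prop:means} ii), $|\int v\,d(\mu_s-\mu_0)|\leq Cs$ on $\LL_0$. Hence $p_s$ minimizes the lower semicontinuous functional $\int v\,d\mu_0-\En(v)$ up to an error $O(s)$. By compactness and (T2), $p_s\to p_0$ as $s\to0$. Therefore
\begin{equation}\label{EL}
\int p_0\,d\mu\leq\int p_0\,d\mu_0\quad\text{for all probability measures }\mu\leq\sigma.
\end{equation}

Let $t$ be the minimum of $p_0$ on $\supp\mu_0$. If $\sigma-\mu_0$ charged $\{p_0>t'\}$ for some $t'>t$, we could move a small part of $\mu_0$ from $\{p_0<t'\}$ to that set, contradicting \eqref{EL}. Thus $u:=p_0-t$ is nonpositive $(\sigma-\mu_0)$-a.e. It is nonnegative $\mu_0$-a.e., hence everywhere by (T4). So $u$ solves Problem \ref{P3}.
\end{proof}

\subsection{Sensitivity and saturation}
The function $u_\sigma$ is the Lagrange multiplier of the constraint $\mu\leq\sigma$.

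\begin{proposition}\label{prop:sens}
Let $\eta\in\BB$ or $\eta=-\sigma$. As $\delta\to0^+$,
$$W(\sigma+\delta\eta)=W(\sigma)+\delta\int u_\sigma\,d\eta+o(\delta).$$
\end{proposition}

\begin{proof}
Let $u_\delta:=u_{\sigma+\delta\eta}$. Comparing the two instances of Problem \ref{P2}, we find
\begin{equation}\label{sandwich}
\delta\int u_\delta\,d\eta\leq W(\sigma+\delta\eta)-W(\sigma)\leq\delta\int u_\sigma\,d\eta.
\end{equation}
Write $u_\delta=\psi_\delta+t_\delta$ with $\psi_\delta\in\LL_0$ and $t_\delta\geq0$. Since $\En$ is bounded above on $\LL_0$,
$$W(\sigma+\delta\eta)\geq(c-1-C\delta)\,t_\delta-C.$$
So $t_\delta$ is bounded and the family $u_\delta$ is relatively compact. By \eqref{sandwich} and lower semicontinuity, its limit points solve Problem \ref{P2} for $\sigma$. Hence $u_\delta\to u_\sigma$, and we conclude by \eqref{sandwich} and Proposition \ref{prop:means} ii).
\end{proof}

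\begin{proposition}[The constraint is always active]\label{prop:sat}
Let $K\subset\R^d$ be a compact set containing $\supp\sigma$. Then $1_{\{u_\sigma=0\}}\mu_K\leq\mu_\sigma$. In particular $u_\sigma>0$ a.e., and $\mu_\sigma=\sigma$, on the set where the density of $\mu_K$ exceeds that of $\sigma$. Moreover $\sigma(\{u_\sigma>0\})>0$.
\end{proposition}

\begin{proof}
We have $\mu_K=\MA(V_K^*)$, where the extremal function $V_K^*\in\LL^+$ is nonnegative and vanishes on $K$ outside a pluripolar set. By (T4), $V_K^*\leq u_\sigma$, so the two functions agree on $\{u_\sigma=0\}$. The first claim follows from (T5), and the second from $\mu_\sigma\leq\sigma$.

For the last claim let $K=\{|x-x_0|\leq r\}$ be the smallest ball containing $\supp\sigma$. The density of $\mu_K$ is a constant multiple of $(r^2-|x-x_0|^2)^{-1/2}$. It exceeds that of $\sigma$ near any point of the nonempty set $\partial K\cap\supp\sigma$.
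\end{proof}

\section{Vandermonde determinants of perturbed arrays}\label{sec:vdm}

We consider arrays of $O(N)$ points which depend on $n$, and we omit $n$ from the notation for the points.

\begin{setass}[Perturbed arrays]\label{H1}
We have $x_i=y_i+\eps_n\xi_i$. The $y_i$ are deterministic points in a fixed ball of $\R^d$, and the $\xi_i$ are independent and uniformly distributed in $[-1,1]^d$. The measure $\frac1N\sum_i\delta_{y_i}$ is $(A,h_n)$-regular, with $A$ fixed, and
$$0<\eps_n\leq1/n,\qquad h_n\log(1/\eps_n)\to0.$$
\end{setass}

\begin{remark}
Suppose that each cube of side $1/n$ contains a bounded number of the $y_i$. This is the case if their mutual distances are at least a constant times $1/n$. Then we can take $h_n=1/n$, and the last condition reads $\eps_n=e^{-o(n)}$. Nothing is assumed about the algebraic position of the $y_i$.
\end{remark}

\begin{theorem}[Perturbed Vandermonde determinants]\label{thm:vdm}
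Let $x_1,\dots,x_N$ satisfy the Set of Assumptions \ref{H1}, and let $\frac1N\sum_i\delta_{y_i}\to\mu$ weakly. Then
$$\EE\,\Big|\frac1{nN}\log|\VDM(x_1,\dots,x_N)|-J(\mu)\Big|\longrightarrow0.$$
\end{theorem}

The proof first finds one good \emph{complex} perturbation. The next proposition passes from it to a typical real one. It is a Remez type inequality in the spirit of \cite{Br99}, and it uses the reduction to rays of \cite{BG73}.

\begin{proposition}\label{prop:cube}
Let $v\not\equiv-\infty$ be plurisubharmonic on $\C^q$, and let $m(s):=\max_{|\zeta|_\infty\leq s}v(\zeta)$. There is an absolute constant $C$ such that, for $0<5\eps\leq r$,
$$\frac1{(2\eps)^q}\int_{[-\eps,\eps]^q}v\,dx\ \geq\ m(\eps/2)-C\,\frac{\log(2q)}{\log(r/\eps)}\,\big(m(r)-m(\eps/2)\big).$$
\end{proposition}

\begin{proof}
We begin in one variable. Let $\phi\geq0$ be superharmonic on $\{|\lambda|<2\}$, let $|\lambda_0|\leq1$, and let $\omega$ be a probability measure on $[-1,1]$ with density at most $q$. We claim that
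\begin{equation}\label{onevar}
\int\phi\,d\omega\leq C\log(2q)\,\phi(\lambda_0).
\end{equation}
By the Riesz decomposition it is enough to check this for nonnegative harmonic functions and for the Green functions $g(\cdot,a)$ of the disk. Harnack's inequality covers the former, and also the latter when $|a|\geq3/2$. If $|a|<3/2$, then $g(\lambda_0,a)$ is bounded below by a positive absolute constant, while
$$\int g(\lambda,a)\,d\omega(\lambda)\leq\int\log\frac4{|\lambda-a|}\,d\omega(\lambda)\leq C\log(2q).$$
This proves \eqref{onevar}.

By scaling we may assume $\eps=1$. Put $\phi:=m(5)-v$ and $\gamma:=m(5)-m(1/2)$. Choose $a,b\in\R^q$ with $|a+ib|_\infty\leq1/2$ and $\phi(a+ib)=\gamma$. Apply \eqref{onevar} to $\lambda\mapsto\phi(a+\lambda b)$, with $\lambda_0=i$ and the uniform measure, whose density is less than $1$. We find $x_0\in(-1,1)^q$ with $\phi(x_0)\leq C\gamma$.

A uniform point of $[-1,1]^q$ can be written as $x_0+\lambda(x_1-x_0)$. Here $x_1$ is a random boundary point, and $\lambda\in[0,1]$ is independent of $x_1$ and has density $q\lambda^{q-1}$. For complex $|\lambda|<2$ this point stays in the polydisk of radius $5$. By \eqref{onevar} with $\lambda_0=0$, the mean of $\phi$ over the cube is at most $C\log(2q)\gamma$.

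Finally, $m$ is nondecreasing and convex in $\log s$. Therefore $m(5)\geq m(1/2)$ and $\gamma\leq\frac{\log10}{\log(2r)}\,(m(r)-m(1/2))$, which gives the statement.
\end{proof}

We also need the following theorem of Gurvits \cite{Gu08}. If $A_1,\dots,A_N$ are positive semidefinite Hermitian $N\times N$ matrices, then the coefficient of $\lambda_1\cdots\lambda_N$ in $\det\sum_i\lambda_iA_i$ is at least
\begin{equation}\label{gurvits}
\frac{N!}{N^N}\,\inf\Big\{\det\sum_i\lambda_iA_i:\ \lambda_i>0,\ \prod_i\lambda_i=1\Big\}.
\end{equation}
Gurvits' bound was used by Nikolov and Singh \cite{NS16} to select one vector from each of several groups with a large determinant. Here the groups are small spheres around the points $y_i$.

\begin{proof}[Proof of Theorem \ref{thm:vdm}]
Let $\eta_n:=\frac1N\sum_i\delta_{y_i}$. By Proposition \ref{prop:means} iii), $\mu\in\BB$. Let $m(s)$ be the maximum over the polydisk of radius $s$ in $\C^{dN}$ of
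\begin{equation}\label{vdef}
v(\zeta):=\frac1{nN}\log|\VDM(y_1+\zeta_1,\dots,y_N+\zeta_N)|.
\end{equation}

\emph{Step 1: upper bound.} By the continuity of $p_\mu$ and \eqref{Lambda},
\begin{equation}\label{upper}
m(n^{-1/2})\leq\Lambda_n(p_\mu)+\int p_\mu\,d\eta_n+o(1)\leq J(\mu)+o(1).
\end{equation}

\emph{Step 2: reduction to a single Gram matrix.} Let $z_i$ be independent and uniform on the spheres of $\C^d$ with centers $y_i$ and radius $\eps_n/2$. The matrices $A_i:=\EE\,e(z_i)e(z_i)^*$ are positive definite, so the infimum in \eqref{gurvits} is positive. The coefficient of $\lambda_1\cdots\lambda_N$ in $\det\sum_i\lambda_iA_i$ is linear in each $A_i$. For the rank one matrices $e(z_i)e(z_i)^*$ it equals $|\VDM(z)|^2$, so for the $A_i$ it equals $\EE|\VDM(z)|^2$.

Since $N!/N^N>e^{-N}$, there are $\lambda_i>0$ with $\prod_i\lambda_i=1$ such that $H:=\sum_i\lambda_iA_i$ satisfies $\EE|\VDM(z)|^2\geq e^{-N}\det H$. Hence
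\begin{equation}\label{mH}
m(\eps_n/2)\geq\frac{\log\det H}{2nN}-\frac1{2n}.
\end{equation}
Let $b(z):=e(z)^*H^{-1}e(z)$. We have $\sum_i\lambda_i\,\EE\,b(z_i)=\operatorname{tr}(H^{-1}H)=N$. By the concavity of the logarithm and $\prod_i\lambda_i=1$, this gives $\sum_i\EE\log b(z_i)\leq0$. Write $\frac1{2n}\log b=\psi_n+t_n$, with $\psi_n\in\LL_0$ and $t_n\in\R$. The last inequality becomes
\begin{equation}\label{tn}
t_n\leq-\int S_{\eps_n/2}\psi_n\,d\eta_n.
\end{equation}

\emph{Step 3: lower bound for $\det H$.} We compare $\det H$ with the energy of its Bergman function, as is done for balanced metrics in \cite{BBGZ13}. It is enough to argue along a subsequence for which $\psi_n$ converges, say to $\psi$. Fix $r\leq1$ and put $Q:=\psi^{(r)}$. Then $\psi_n\leq\psi_n^{(r)}\leq Q+o(1)$ on $D$. For all $z'\in D^N$, Hadamard's inequality gives $|\VDM(z')|^2\leq\det H\prod_ib(z'_i)$. Therefore
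$$\Lambda_n(Q)\leq\frac{\log\det H}{2nN}+t_n+o(1).$$
By \eqref{tn} and Proposition \ref{prop:means} iii), $t_n\leq-\int\psi\,d\mu+o(1)$. Using \eqref{Lambda} and Proposition \ref{prop:means} i), we obtain
$$\frac{\log\det H}{2nN}\geq J(\mu)-\int(\psi^{(r)}-\psi)\,d\mu-o(1)\geq J(\mu)-Cr-o(1).$$
Since $r$ is arbitrary, \eqref{upper} and \eqref{mH} show that both $m(\eps_n/2)$ and $m(n^{-1/2})$ tend to $J(\mu)$.

\emph{Step 4: real perturbations.} Apply Proposition \ref{prop:cube} with $q=dN$, $\eps=\eps_n$ and $r=n^{-1/2}$. The ratio $\log(2q)/\log(r/\eps_n)$ is bounded because $\eps_n\leq1/n$. Thus $\EE\,v(\eps_n\xi)\geq J(\mu)-o(1)$. By \eqref{upper}, $v(\eps_n\xi)\leq J(\mu)+o(1)$ uniformly in $\xi$. These two bounds prove the theorem.
\end{proof}

\section{Asymptotics of optimal designs and of the gradient flow}\label{sec:main}

\subsection{The limit theorem}

\begin{setass}[Point clouds]\label{H2}
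The set $X=X_n$ consists of $M=M_n$ independent points $x_i$, whose laws $\nu_i$ are supported in a fixed ball of $\R^d$. The measures $\frac1N\sum_i\nu_i$ converge weakly to a measure $\sigma$ of finite mass $c>1$. One of the following holds.
\begin{enumerate}[a)]
\item (\emph{Random clouds.}) The $\nu_i$ have densities bounded by a constant independent of $i$ and $n$.
\item (\emph{Perturbed clouds.}) The $x_i$ satisfy the Set of Assumptions \ref{H1}.
\end{enumerate}
\end{setass}

In both cases $\sigma\in\BB$, and \eqref{sigman} holds in probability by Chebyshev's inequality. Almost surely, any $N$ of the points have a nonzero Vandermonde determinant. We write $\dist$ for the $1$-Wasserstein distance. A set of \emph{Fekete points} of $X$ is an $N$-point subset maximizing $|\VDM|$.

\begin{theorem}[Limit of D-optimal designs]\label{thm:main}
Let the Set of Assumptions \ref{H2} hold. The following limits hold in probability as $n\to\infty$, uniformly in the choice of the D-optimal design $w^*$ on $X_n$.
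\begin{enumerate}[i)]
\item $\dist(w^*,\mu_\sigma)\to0$ and $\frac1{2nN}\log\det G(w^*)\to W(\sigma)$. The empirical measures of the Fekete points of $X_n$ also tend to $\mu_\sigma$.
\item $\frac1{2n}\log B(\cdot\,;w^*)\to u_\sigma$ in $L^1_{loc}(\R^d)$. If $K$ is the support of a nonzero measure in $\BB$, then both
$$\frac1{2n}\log\max_KB(\cdot\,;w^*)\qquad\text{and}\qquad\frac1n\log\max_{0\neq p\in\mathcal P_n}\frac{\max_K|p|}{\max_{X_n}|p|}$$
tend to $\max_Ku_\sigma$.
\item Let $z(t)$ solve \eqref{flow} with $z_i(0)=M^{-1/2}$, and let $w_i(t):=z_i(t)^2$. Then
$$\sup_{t\geq0}\ \dist\Big(w(t),\ e^{-4t}\,\frac\sigma c+(1-e^{-4t})\,\mu_\sigma\Big)\to0.$$
\end{enumerate}
\end{theorem}

\begin{remark}
The set $\{u_\sigma>0\}$ is the \emph{saturated region}. Since $w_i^*\leq1/N$, part i) shows that on each of its compact subsets all but $o(N)$ of the candidate points receive a weight $(1-o(1))/N$. By ii), the prediction variance is exponentially large on most of this region, although it is at most $N$ at the candidate points. By Proposition \ref{prop:sat}, the region always carries a positive proportion of the cloud. For uniform points in $[-1,1]^2$, as in Experiment 2 of \cite{Pi22}, it contains almost every point of the square at which $\pi^2c\sqrt{(1-x_1^2)(1-x_2^2)}<4$.
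\end{remark}

We prove Theorem \ref{thm:main} after three propositions. We use the notation
$$G_X:=\sum_{x\in X}e(x)e(x)^t,\qquad f_n(X):=\frac{\log\det G_X}{2nN},\qquad b_X(z):=e(z)^*G_X^{-1}e(z),$$
and, when $G(w)$ is invertible,
$$\beta(w):=\frac1N\sum_{i=1}^Mw_iB(x_i;w)\,\delta_{x_i}.$$

\subsection{Convergence of the determinants}
The first proposition is deterministic.

\begin{proposition}\label{prop:det}
Let $w\in[0,1]^M$ with $G(w)$ invertible. Then $\beta(w)$ is a probability measure, $\beta(w)\leq\sigma_n$, and for every $Q\in C(D)$
\begin{equation}\label{entropy}
\frac{\log\det G(w)}{2nN}\leq\Lambda_n(Q)+\int Q\,d\beta(w)+\frac{M\log2}{2nN}.
\end{equation}
Suppose that $X_n$ are arbitrary sets in a fixed ball satisfying \eqref{sigman}, and that $w=w^n$. Then the upper limit of the left hand side is at most $W(\sigma)$. Along any subsequence for which it tends to $W(\sigma)$, we have $\beta(w^n)\to\mu_\sigma$.
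\end{proposition}

\begin{proof}
By the Cauchy--Binet formula, $\det G(w)=\sum_{|S|=N}\tau(S)$, where $\tau(S):=|\VDM(x_S)|^2\prod_{i\in S}w_i$. Let $S$ be a random set of indices with law $\tau/\det G(w)$. It contains $i$ with probability $w_i\partial_i\log\det G(w)=w_iB(x_i;w)$. This proves the first two claims.

The difference $\log\det G(w)-\EE\log\tau(S)$ is the entropy of $S$, which is at most $M\log2$. Since $\log\tau(S)\leq2nN\Lambda_n(Q)+2n\sum_{i\in S}Q(x_i)$, we get \eqref{entropy}.

Taking $Q=u_\sigma\geq0$ and using \eqref{Lambda}, we find
\begin{equation}\label{upperW}
\frac{\log\det G(w)}{2nN}\leq W(\sigma)+\int u_\sigma\,d(\sigma_n-\sigma)+o(1).
\end{equation}
This gives the bound on the upper limit. Suppose that the left hand side tends to $W(\sigma)$, and let $\mu$ be a limit point of $\beta(w^n)$. Then $\mu\leq\sigma$, and \eqref{entropy} with $Q=p_\mu$ gives $W(\sigma)\leq J(\mu)$. By Theorem \ref{thm:eq}, $\mu=\mu_\sigma$.
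\end{proof}

\begin{proposition}\label{prop:free}
Under the Set of Assumptions \ref{H2}, $\EE|f_n(X_n)-W(\sigma)|\to0$.
\end{proposition}

\begin{proof}
The term $o(1)$ in \eqref{upperW} is deterministic, so $\EE(f_n(X_n)-W(\sigma))^+\to0$. It remains to show that
\begin{equation}\label{lowerW}
\liminf_n\EE f_n(X_n)\geq W(\sigma).
\end{equation}

\emph{Case b).} We can select $N$ of the points $y_i$ so that their empirical measures tend to $\mu_\sigma$. Indeed, partition $\R^d$ into cubes $P$ of side $1/j$. In each of them keep $\lfloor N\mu_\sigma(P)\rfloor$ points, or all the points if there are fewer. As $\mu_\sigma\leq\sigma$, this keeps $N-o(N)$ points. Complete the selection arbitrarily, and let $j\to\infty$ slowly with $n$. By the Cauchy--Binet formula, $\det G_X$ is at least the squared Vandermonde determinant of the corresponding $x_i$. Theorem \ref{thm:vdm} now gives \eqref{lowerW}.

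\emph{Case a).} Let $x_i':=x_i+\xi_i/n$, with independent uniform $\xi_i\in[-1,1]^d$, and let $X'$ be the resulting cloud. The laws of $x_i$ and $x_i'$ have uniformly bounded densities. Replacing $v$ by $v^{(r)}$ and using Proposition \ref{prop:means} i), we get
$$|\EE\,v(x_i')-\EE\,v(x_i)|\leq Cr+C_r/n\qquad\text{for all }v\in\LL,\ 0<r\leq1.$$
So the left hand side is $o(1)$, uniformly in $i$ and $v$. By the Cauchy--Binet formula, $Nf_n$ is, as a function of any one point, the restriction to $\R^d$ of an element of $\LL$ for almost every position of the other points. Replacing the $x_i$ by the $x_i'$ one at a time, we obtain
\begin{equation}\label{swap}
\EE f_n(X)\geq\EE f_n(X')-o(1).
\end{equation}

We next condition on $X$. Partition $\R^d$ into cubes $P$ of side $h_n:=n^{-1/8}$. Call $X$ \emph{good} if $|\sigma_n(P)-\EE\sigma_n(P)|\leq h_n^{d+1}$ for all $P$. Since $\sum_P\Var\sigma_n(P)\leq M/N^2$, Chebyshev's inequality shows that $X$ is good with probability $1-O(n^{-1/2})$. Along any sequence of good sets, $\sigma_n$ tends to $\sigma$ and is $(A,h_n)$-regular for a fixed $A$. Thus case b) applies with $y_i=x_i$ and $\eps_n=1/n$. The sequence being arbitrary,
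$$\EE[f_n(X')\mid X]\geq W(\sigma)-o(1)\quad\text{uniformly over good }X.$$

For the other sets a crude bound suffices. Define $v$ and $m$ as in \eqref{vdef}, using $N$ of the points of $X$. We have $m(R+1)\leq C$. We also have $m(R+1)\geq0$, because the mean of $|\VDM|^2$ over the unit torus is $N!$. The total degree of $\VDM$ is at most $nN$, so $m(1/(2n))\geq-\log(2n(R+1))$. Proposition \ref{prop:cube} with $r=1$ gives $\EE[f_n(X')\mid X]\geq-C\log n$ for every $X$. Together with \eqref{swap}, these estimates prove \eqref{lowerW}.
\end{proof}

\subsection{Convergence of the Bergman functions}

\begin{proposition}\label{prop:berg}
Let the Set of Assumptions \ref{H2} hold, and put $v_n:=\frac1{2n}\log(1+b_{X_n})$. For every compact $K\subset\R^d$, both $\int_K|v_n-u_\sigma|\,dx$ and $\max_K(v_n-u_\sigma)^+$ tend to $0$ in probability.
\end{proposition}

\begin{proof}
We have $v_n\in\LL$ and $v_n\geq0$. Write $v_n=\psi_n+t_n$ with $\psi_n\in\LL_0$. By Proposition \ref{prop:means} ii),
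\begin{equation}\label{tbound}
0\leq t_n\leq\int v_n\,d\sigma+C.
\end{equation}
We use two elementary facts: $\det G_{X\cup\{x\}}=(1+b_X(x))\det G_X$, and $b_X$ decreases when $X$ grows.

\emph{Step 1: adding points.} Let $P\subset\R^d$ be a closed cube, $\eta$ the uniform probability measure on $P$, and $\delta>0$. Add to $X$ an independent cloud $X'\subset P$ of $\delta N+o(N)$ points. In case a) we take uniform random points. In case b) we take a regular grid in $P$, kept at distance $1/n$ from $\partial P$ and perturbed by $\eps_n$. Then $X\cup X'$ satisfies the Set of Assumptions \ref{H2} with limit $\sigma+\delta\eta$. Adding the points one at a time gives
$$f_n(X\cup X')-f_n(X)\leq\frac1N\sum_{x\in X'}v_n(x)\leq(\delta+o(1))\max_Pv_n.$$
By Proposition \ref{prop:free}, the left hand side tends to $W(\sigma+\delta\eta)-W(\sigma)$. Letting $\delta\to0$ and using Proposition \ref{prop:sens}, we conclude that
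\begin{equation}\label{add}
\big(\min_Pu_\sigma-\max_Pv_n\big)^+\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: removing points.} Fix $\delta>0$ with $(1-\delta)c>1$. There are deterministic sets of indices $I=I_n$ such that $\eta_n:=\frac1N\sum_{i\in I}\nu_i\to\delta\sigma$. Indeed, by the law of large numbers it suffices to pick each index with probability $\delta$. Let $X''$ be $X$ without the points indexed by $I$. It satisfies the Set of Assumptions \ref{H2} with limit $(1-\delta)\sigma$. Removing the points one at a time gives
$$f_n(X)-f_n(X'')\geq\frac1{2nN}\sum_{i\in I}\log\big(1+b_{X\setminus\{x_i\}}(x_i)\big).$$
The point $x_i$ is independent of $X\setminus\{x_i\}$, and $b_{X\setminus\{x_i\}}\geq b_X$ everywhere. Taking expectations and using Proposition \ref{prop:free}, we get
\begin{equation}\label{remove0}
\limsup_n\EE\int v_n\,d\eta_n\leq W(\sigma)-W((1-\delta)\sigma).
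\end{equation}

We claim that $\int\psi\,d\eta_n\geq\delta\int\psi\,d\sigma-o(1)$ uniformly in $\psi\in\LL_0$. In case a) this is Proposition \ref{prop:means} iii). In case b) we apply Proposition \ref{prop:cube} around $y_i$, with $q=d$ and $r=1$. Since $\psi\leq0$ on $D$, it gives
$$\int\psi\,d\nu_i\geq\Big(1+\frac C{\log n}\Big)S_{\eps_n/2}\psi(y_i).$$
We sum over $i\in I$, and the claim follows again from Proposition \ref{prop:means} iii).

The claim and \eqref{tbound} imply that $\int v_n\,d\eta_n\geq(\delta-o(1))\int v_n\,d\sigma-o(1)$, with deterministic error terms. We insert this in \eqref{remove0}, divide by $\delta$ and let $\delta\to0$. By Proposition \ref{prop:sens},
\begin{equation}\label{remove}
\limsup_n\EE Z_n\leq0,\qquad\text{where }Z_n:=\int(v_n-u_\sigma)\,d\sigma.
\end{equation}

\emph{Step 3: identification of the limit.} We show that every subsequence has a further subsequence along which the assertion holds almost surely. First extract one along which \eqref{add} holds almost surely for all cubes with rational vertices. By Hartogs' lemma, every limit point $v\in\LL$ of $(v_n)$ satisfies $\max_Pv\geq\min_Pu_\sigma$ for these cubes. Since $v$ is upper semicontinuous and $u_\sigma$ is continuous, it follows that
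\begin{equation}\label{vgeq}
v\geq u_\sigma\quad\text{on }\R^d.
\end{equation}

Along a subsequence without limit points we have $t_n\to\infty$, and then $Z_n\to\infty$ by \eqref{tbound}. So \eqref{vgeq} and Proposition \ref{prop:means} ii) give $\liminf_nZ_n\geq0$ almost surely. As $Z_n$ is bounded below, $\EE Z_n^-\to0$, and \eqref{remove} yields $\EE|Z_n|\to0$. After a further extraction, $Z_n\to0$ almost surely.

Now $(v_n)$ is almost surely relatively compact in $\LL$. By \eqref{vgeq}, each limit point $v$ equals $u_\sigma$ almost everywhere for $\sigma$, hence for $\MA(u_\sigma)$. By (T4), $v\leq u_\sigma$, so $v=u_\sigma$ on $\R^d$. Hartogs' lemma gives $\max_K(v_n-u_\sigma)^+\to0$, and Proposition \ref{prop:means} ii) gives $\int_K(v_n-u_\sigma)\,dx\to0$. Together they imply convergence in $L^1(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Passing to subsequences, we may assume that \eqref{sigman}, the limit $f_n(X_n)\to W(\sigma)$ and the limits of Proposition \ref{prop:berg} hold almost surely. We fix such an outcome.

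Let $\mathcal D_n$ be the set of designs with $\det G(w)\geq2^{-M}M^{-N}\det G_X$. Every design satisfies $G(w)\preceq G_X$, so $\frac1{2nN}\log\det G(w)\to W(\sigma)$ uniformly on $\mathcal D_n$. By Proposition \ref{prop:det},
\begin{equation}\label{unif}
\sup_{w\in\mathcal D_n}\dist(\beta(w),\mu_\sigma)\to0.
\end{equation}

i) The uniform design belongs to $\mathcal D_n$, hence so does $w^*$, and $\beta(w^*)=w^*$ by \eqref{KW}. The empirical measure $w$ of a Fekete set belongs to $\mathcal D_n$ by the Cauchy--Binet formula. It also satisfies $\beta(w)=w$, since $\beta(w)\leq\sigma_n$ is a probability measure on the same $N$ points. So i) follows from \eqref{unif}.

ii) By \eqref{KW}, $\operatorname{tr}(G(w^*)^{-1}G_X)\leq MN$. Hence $G(w^*)\preceq G_X\preceq MN\,G(w^*)$, and so $b_X\leq B(\cdot\,;w^*)\leq MNb_X$. Moreover
$$b_X(x)=\max_{0\neq p\in\mathcal P_n}\frac{|p(x)|^2}{\sum_i|p(x_i)|^2}\geq\frac1M .$$
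Therefore $\frac1{2n}\log B(x;w^*)$ and $\frac1n\log\max_p\big(|p(x)|/\max_X|p|\big)$ both differ from $v_n(x)$ by $O(n^{-1}\log n)$, uniformly in $x$. It remains to apply Proposition \ref{prop:berg}. The bound $\liminf_n\max_Kv_n\geq\max_Ku_\sigma$ follows from the convergence in $L^1(K)$, because nonempty relatively open subsets of $K$ have positive Lebesgue measure.

iii) As computed in \cite{Pi22}, $\partial_iF(z)=2z_i(1-B(x_i;w)/N)$. Thus \eqref{flow} reads $\dot w=4(\beta(w)-w)$. The solution exists for all $t\geq0$, since the sublevel sets of $F$ are compact. The mass of $w(t)$ stays equal to $1$ and $F$ decreases, so $\det G(w(t))$ is nondecreasing and $w(t)\in\mathcal D_n$. We conclude from \eqref{unif}, from $w(0)\to\sigma/c$, and from
$$w(t)=e^{-4t}w(0)+4\int_0^te^{-4(t-s)}\beta(w(s))\,ds.\qedhere$$
\end{proof}

\section{Factorial grids and sharpness of the perturbation}\label{sec:grid}

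Let $\kappa\geq2$ be an integer, and let $Y_n\subset[-1,1]^d$ be the full factorial grid with $\kappa n+1$ equispaced levels for each factor. It satisfies \eqref{sigman}, with $\sigma$ the uniform measure of mass $d!\,\kappa^d$ on the cube. Theorem \ref{thm:main} applies to its random perturbations of any size $\eps_n=e^{-o(n)}$ not exceeding $1/n$. We show that no exponential rate can replace this condition.

\begin{theorem}[Sharpness]\label{thm:grid}
Let $d\geq2$ and $a>0$, and let $\kappa$ be large enough in terms of $a$ and $d$. Let $X_n$ be obtained from $Y_n$ by changing each coordinate of each point by at most $e^{-an}$, and let $w^*$ be D-optimal on $X_n$. Then no subsequence of $w^*$ converges to $\mu_\sigma$, and
$$\limsup_n\frac{\log\det G(w^*)}{2nN}<W(\sigma).$$
For $X_n=Y_n$ the same holds for every $\kappa\geq2$.
\end{theorem}

\begin{proof}
Let $K:=[-1,1]^d$, and let $x_i$ be the point obtained from $y_i\in Y_n$. Coppersmith and Rivlin \cite{CR92} proved that a univariate polynomial of degree at most $n$ which is bounded by $1$ at the $\kappa n+1$ levels is bounded by $C_0e^{C_0n/\kappa}$ on $[-1,1]$, where $C_0$ is absolute. We apply this in each variable, and then use Markov's inequality on the cube $(1+n^{-2})K$, on which $|p|\leq C\max_K|p|$. If $\kappa>2dC_0/a$ and $n$ is large, we get for all $p\in\mathcal P_n$
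\begin{equation}\label{close}
|p(x_i)-p(y_i)|\leq Cn^2e^{-an}\max_K|p|\leq e^{-an/2}\max_{Y_n}|p|.
\end{equation}
If $X_n=Y_n$, the left hand side vanishes for every $\kappa$. In both cases $\max_{Y_n}|p|\leq2\max_{X_n}|p|$, and in particular $G(w^*)$ is invertible.

Let $\ell$ be a line of the grid parallel to the first axis. The polynomials vanishing on $\ell$ have codimension $n+1$ in $\mathcal P_n$. Choose a $w^*$-orthonormal basis $p_1,\dots,p_N$ such that $p_j$ vanishes on $\ell$ for $j>n+1$. Since $B(\cdot\,;w^*)=\sum_jp_j^2$ on $\R^d$, \eqref{KW} gives $\max_{X_n}|p_j|^2\leq N$. By \eqref{close}, $|p_j(x_i)|^2\leq4Ne^{-an}$ for $j>n+1$ and $y_i\in\ell$. Using \eqref{KW} again,
$$N\sum_{y_i\in\ell}w_i^*=\sum_{j=1}^N\sum_{y_i\in\ell}w_i^*\,p_j(x_i)^2\leq n+1+4N^2e^{-an}.$$
Each line carries $\kappa n+1$ grid points. Summing over the lines that meet the slab $U:=\{x\in K:x_2>1-\delta\}$, we find
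\begin{equation}\label{slab}
\limsup_n\sum_{y_i\in U}w_i^*\leq\frac{\sigma(U)}\kappa.
\end{equation}

On the other hand, $\mu_K$ has density $\pi^{-d}\prod_j(1-x_j^2)^{-1/2}$, which exceeds that of $\sigma$ on $U$ when $\delta$ is small. By Proposition \ref{prop:sat}, $\mu_\sigma(U)=\sigma(U)>0$. Since $\mu_\sigma(\partial U)=0$ and $\max_i|x_i-y_i|\to0$, \eqref{slab} rules out the convergence of any subsequence of $w^*$ to $\mu_\sigma$. The strict inequality follows from Proposition \ref{prop:det}, because $\beta(w^*)=w^*$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:det} and Theorem \ref{thm:main}, random and perturbed clouds attain the largest asymptotic value of $\frac1{2nN}\log\det G(w^*)$ among all design spaces with the same limit $\sigma$. By Theorem \ref{thm:grid}, factorial grids do not when $d\geq2$. Hence there is $\gamma=\gamma(d,\kappa)>0$ such that a random perturbation of $Y_n$ of size $e^{-\sqrt n}$, for instance, multiplies the optimal value of $(\det G)^{1/N}$ by at least $e^{\gamma n}$, with probability tending to $1$.
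\end{remark}

\begin{thebibliography}{99}

\bibitem{BT88} E. Bedford and B. A. Taylor. Plurisubharmonic functions with logarithmic singularities. \emph{Ann. Inst. Fourier}, 38:133--171, 1988.

\bibitem{Be18} R. J. Berman. K\"ahler--Einstein metrics, canonical random point processes and birational geometry. \emph{Proc. Sympos. Pure Math.}, 97.1:29--73, 2018.

\bibitem{Be19} R. J. Berman. Statistical mechanics of interpolation nodes, pluripotential theory and complex geometry. \emph{Ann. Polon. Math.}, 123:71--153, 2019.

\bibitem{BB10} R. Berman and S. Boucksom. Growth of balls of holomorphic sections and energy at equilibrium. \emph{Invent. Math.}, 181:337--394, 2010.

\bibitem{BBGZ13} R. Berman, S. Boucksom, V. Guedj, and A. Zeriahi. A variational approach to complex Monge--Amp\`ere equations. \emph{Publ. Math. IH\'ES}, 117:179--245, 2013.

\bibitem{BBW11} R. Berman, S. Boucksom, and D. Witt Nystr\"om. Fekete points and convergence towards equilibrium measures on complex manifolds. \emph{Acta Math.}, 207:1--27, 2011.

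\bibitem{BO18} R. Berman and J. Ortega-Cerd\`a. Sampling of real multivariate polynomials and pluripotential theory. \emph{Amer. J. Math.}, 140:789--820, 2018.

\bibitem{BBLW10} T. Bloom, L. Bos, N. Levenberg, and S. Waldron. On the convergence of optimal measures. \emph{Constr. Approx.}, 32:159--179, 2010.

\bibitem{BL12} T. Bloom and N. Levenberg. Pluripotential energy. \emph{Potential Anal.}, 36:155--176, 2012.

\bibitem{Br99} A. Brudnyi. Local inequalities for plurisubharmonic functions. \emph{Ann. of Math.}, 149:511--533, 1999.

\bibitem{BG73} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.

\bibitem{CR92} D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.}, 23:970--983, 1992.

\bibitem{DS97} P. D. Dragnev and E. B. Saff. Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.}, 72:223--259, 1997.

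\bibitem{GZ17} V. Guedj and A. Zeriahi. \emph{Degenerate Complex Monge--Amp\`ere Equations}. European Mathematical Society, 2017.

\bibitem{Gun21} F. Gundlach. Polynomials vanishing at lattice points in a convex set. arXiv:2107.05353, 2021.

\bibitem{Gu08} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15:R66, 2008.

\bibitem{Hu26} X. Huang. Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

\bibitem{KW60} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{Kl91} M. Klimek. \emph{Pluripotential Theory}. Oxford University Press, 1991.

\bibitem{NS16} A. Nikolov and M. Singh. Maximizing determinants under partition constraints. In \emph{Proc. 48th ACM Symposium on Theory of Computing}, pages 192--201, 2016.

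\bibitem{Pi22} F. Piazzon. Computing optimal experimental designs on finite sets by log-determinant gradient flow. arXiv:2201.03042, 2022.

\bibitem{Ra96} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187:1213--1228, 1996.

\bibitem{Vu18} D.-V. Vu. Complex Monge--Amp\`ere equation for measures supported on real submanifolds. \emph{Math. Ann.}, 372:321--367, 2018.

\end{thebibliography}

\end{document}
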